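# Tight Regret Curves for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear contextual bandits with changing infinite action sets in $\mathbb R^d$, the minimax regret at a long horizon $T$ has order $d\sqrt{T\log T}$. The lower bound builds a new instance for each $T$. We ask how hard a *single* instance can be at *all* horizons, and answer up to universal constants. A nondecreasing regret curve $f$ can be forced on every policy if and only if $\sum_{t\le T}(f(t)/t)^2\lesssim d^2\log(1+T/d^2)$ for all $T$. The factor $\sqrt{\log T}$ is therefore rare: it can be forced at only $\Theta(\log\log T)$ of the dyadic horizons up to $T$. One anytime variant of LinUCB is minimax optimal at every horizon and, almost surely, has regret $O(d\sqrt T)$ at most horizons. We also characterize the curves that can be forced with finitely many arms.

## 1 Introduction

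A linear contextual bandit is played in time periods $t=1,2,\dots$. In period $t$ the player sees an action set $D_t\subseteq\mathbb R^d$, picks $x_t\in D_t$, and observes
$$r_t=\langle x_t,\theta\rangle+\xi_t,$$
where $\theta$ is unknown and $\xi_t$ is noise. The instantaneous and cumulative regrets are
$$\Delta_t:=\max_{x\in D_t}\langle x-x_t,\theta\rangle,\qquad R_T:=\sum_{t=1}^T\Delta_t .$$

For a fixed action set, the worst-case regret has order $d\sqrt T$. Li, Wang and Zhou (2019) discovered that changing action sets cost a further factor $\sqrt{\log T}$. Li, Wang, Chen and Zhou (2021) showed that this factor is tight for infinite action sets, up to iterated logarithms.

The hard instances behind this factor are designed for one horizon. Can a single instance keep the regret at $d\sqrt{T\log T}$ forever? More generally, which curves $T\mapsto\mathbb E[R_T]$ can one instance force? This paper answers both questions.

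### 1.1 Definition of policies, instances and curves

Throughout, $d\ge2$, the symbol $\lesssim$ hides universal constants only, and
$$L_T:=\ln(1+T/d^2).$$

A *policy* is an infinite sequence of randomized maps. The $t$-th map sends the history and $D_t$ to an action in $D_t$. The policy sees neither a horizon nor future action sets.

An *instance* consists of a vector $\theta$ with $\|\theta\|_2\le1$, an infinite sequence of nonempty closed subsets $D_t$ of the unit ball, and independent centered noise variables $\xi_t$ that are sub-Gaussian with variance proxy 1. The action sets are fixed before play, so instances are oblivious.

A *curve* is a nonnegative nondecreasing function $f$ on the integers $t\ge d^2$. (Before time $d^2$ the minimax regret is linear.) A curve is *enforceable* if for every policy there is one instance with
$$\mathbb E[R_T]\ge f(T)\qquad\text{for all }T\ge d^2 .$$
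We measure the size of a curve by
$$\|f\|^2:=\sup_{T\ge d^2}\ \frac1{L_T}\sum_{t=d^2}^{T}\Big(\frac{f(t)}t\Big)^2 .$$

### 1.2 Existing work and our results

Abbasi-Yadkori et al. (2011) proved regret $O(d\sqrt T\log T)$ for optimism. The index policy of Oh and Lee (2026) attains the same order. Li et al. (2021) obtained $O(d\sqrt{T\log T})\cdot\mathrm{poly}(\log\log T)$ with a layered algorithm. Theorem 2 of Foster et al. (2020), used with the online Newton step, gives $O(d\sqrt{T\log T})$ for bounded rewards. This matches the lower bound of Li et al. (2019). For a fixed action set, phased elimination attains $O(d\sqrt T)$ (arXiv:2612.23457).

These bounds treat each horizon separately. They leave open whether $d\sqrt{T\log T}$ is the long-run growth rate on some instance. Lower bounds for one fixed instance are a known theme in statistical learning (Antos and Lugosi, 1998; Bousquet et al., 2021), where the bound is required to hold infinitely often. We require it at every horizon.

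**Theorem 1.** *There are universal constants $0<c<C$ such that every curve with $\|f\|\le cd$ is enforceable, and every enforceable curve has $\|f\|\le Cd$.*

Thus a small multiple of $d\sqrt t$ is enforceable, while $g(t)\sqrt t$ is not enforceable for any $g(t)\to\infty$. Table 1 lists the consequences. In it, $\rho_t$ is the conditional expectation of $\Delta_t$ given the history and $D_t$.

*Table 1: Orders of magnitude for large $T$. One policy attains all upper bounds in the last column, and each is tight.*

| | Earlier work | This paper |
|---|---|---|
| Regret at the worst horizon | $d\sqrt{T\log T}$ | $d\sqrt{T\log T}$ |
| Regret at most horizons of one instance | at most $d\sqrt{T\log T}$ | $d\sqrt T$ |
| $\mathbb E\sum_{t\le T}\rho_t^2$ | at most $d^2\log^2T$ | $d^2\log T$ |
| Dyadic horizons $t\le T$ at which one instance forces order $d\sqrt{t\log t}$ | between $1$ and $\log T$ | $\log\log T$ |

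The earlier entry in the third row follows from the analysis of Abbasi-Yadkori et al. (2011). Bayesian bounds on the same sum follow from the information ratio of Russo and Van Roy (2016). Those average over a known prior, whereas we need a bound for each $\theta$.

### 1.3 Proof techniques

**Forgetting at the rate of learning.** Under adaptive sampling, the squared confidence radius of ridge regression is of order $d\log T$, and such bounds cannot be improved in general (Lattimore, 2023). Li et al. (2021) avoid the logarithm by splitting the data into layers. We instead discount old data in proportion to the leverage of the new action. This gives the squared error a drift toward $O(d)$, and it only doubles the elliptical potential. Variable forgetting factors are classical in adaptive control (Fortescue et al., 1981), and discounting is used for drifting parameters (Russac et al., 2019). Here $\theta$ does not move, and forgetting serves to remove accumulated noise.

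**Random confidence levels.** Li et al. (2021) vary the confidence level with the horizon and the width. We draw it afresh from a fixed shifted exponential law, as Takeno et al. (2023) do in Bayesian optimization; see also Vaswani et al. (2020). This lets us charge periods with a wrong confidence region to the drift, with no union bound over time.

**Choosing one instance digit by digit.** As in Li et al. (2019), each phase of our lower bound tests a new digit of $\theta$. To make one $\theta$ hard in every phase, we choose each digit so that it is hard whatever the later digits are. The tool is a pathwise comparison with a Gaussian mixture, of the kind used by Kakade and Ng (2004).

## 2 Algorithm design and main results

Write $\|x\|_A:=\sqrt{x^\top Ax}$. Ties are broken by a fixed measurable rule.

> **Algorithm 1: LinUCB with forgetting and random confidence levels**
>
> Initialize $\hat\theta_1=0$ and $\Lambda_1=dI$. For $t=1,2,\dots$:
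>
> 1. Observe $D_t$. Set $\beta_t=4d+16\eta_t$, where $\eta_t$ is a fresh exponential variable of mean 1.
> 2. Play $x_t\in\arg\max_{x\in D_t}\{x^\top\hat\theta_t+\sqrt{\beta_t}\,\|x\|_{\Lambda_t^{-1}}\}$ and observe $r_t$.
> 3. Set $\omega_t=\|x_t\|_{\Lambda_t^{-1}}$, $\ q_t=\omega_t^2/(1+\omega_t^2)$ and $\gamma_t=q_t/(2d+q_t)$.
> 4. Set $\tilde\Lambda_t=\Lambda_t+x_tx_t^\top$ and $\hat\theta_{t+1}=\tilde\Lambda_t^{-1}(\Lambda_t\hat\theta_t+r_tx_t)$.
> 5. Set $\Lambda_{t+1}=(1-\gamma_t)\tilde\Lambda_t$.

Let $\mathcal F_t$ be generated by everything before period $t$, together with $D_t$, and let $\rho_t:=\mathbb E[\Delta_t\mid\mathcal F_t]$. The upper bound does not need obliviousness.

**Theorem 2.** *Allow $D_t$ to depend on the past, and let $\xi_t$ be centered and 1-sub-Gaussian conditionally on $\mathcal F_t$ and $x_t$. There is a universal constant $C_1$ such that Algorithm 1 satisfies, for all $T\ge1$,*
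$$\mathbb E\sum_{t=1}^T\rho_t^2\le C_1d^2L_T,\qquad \mathbb E\sum_{t=1}^T\Big(\frac{R_t}t\Big)^2\le C_1d^2L_T .$$
*Moreover, almost surely,*
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\Big(\frac{R_t}t\Big)^2\le C_1d^2 .$$

Theorem 2 has three consequences.

i. *Every horizon.* By Cauchy–Schwarz, $\mathbb E[R_T]\lesssim d\sqrt{TL_T}$ for all $T$.

ii. *Most horizons.* Almost surely, for every $A>0$,
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\frac{\mathbf 1\{R_t\ge Ad\sqrt t\}}t\le\frac{C_1}{A^2}.$$
In particular, for every $\varepsilon>0$ the horizons with $R_t\ge\varepsilon d\sqrt{t\ln t}$ have logarithmic density zero.

iii. *Few hard horizons.* For $J\ge2$, at most $O(\varepsilon^{-2}\log J)$ indices $1\le j\le J$ satisfy $\mathbb E[R_{2^j}]\ge\varepsilon d\sqrt{j2^j}$. Indeed, for such a $j$ the periods in $[2^j,2^{j+1})$ contribute at least $\varepsilon^2d^2j/4$ to $\mathbb E\sum(R_t/t)^2$. So each range $(J'/2,J']$ contains $O(\varepsilon^{-2})$ such indices.

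**Theorem 3.** *There is a universal constant $c_1>0$ with the following property. Let $1\le b\le d-1$ be an integer and let $\|f\|^2\le db$. For every policy there is an instance with standard Gaussian noise and $|D_t|=2^b$ for all $t$ such that*
$$\mathbb E[R_T]\ge c_1f(T)\qquad\text{for all }T\ge d^2 .$$
*The same holds with infinite convex action sets in place of sets of size $2^b$.*

Theorem 1 follows. Sufficiency is Theorem 3 with $b=d-1$. For necessity, apply the definition of enforceability to Algorithm 1 and use $(\mathbb E R_t)^2\le\mathbb E R_t^2$.

Theorem 1 also shows that the count in (iii) is tight for a small universal $\varepsilon$. Let $\tau_l=2^{2^l}d^2$ for $l\ge0$. Put $f=0$ before $\tau_0$ and $f=d\sqrt{\tau_lL_{\tau_l}}$ on $[\tau_l,\tau_{l+1})$. Then
$$\sum_{t\le T}(f(t)/t)^2\le2d^2\sum_{l:\,\tau_l\le T}L_{\tau_l}\lesssim d^2L_T .$$
So one instance forces the minimax rate at every $\tau_l$.

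A different algorithm, given in Appendix B, handles finite action sets.

**Theorem 4.** *For every $K\ge2$ there is a policy such that, on every oblivious instance with $|D_t|\le K$ for all $t$,*
$$\sum_{t=1}^T\Big(\frac{\mathbb E[R_t]}t\Big)^2\lesssim d\ln K\,\ln(2T)\qquad\text{for all }T\ge1 .$$

We have $\ln(2T)\lesssim L_T$ for $T\ge d^3$. Take $b=\min\{d-1,\lfloor\log_2K\rfloor\}$ in Theorem 3. It follows that, for curves vanishing below $d^3$, Theorem 1 holds for $K$-armed instances with $cd$ and $Cd$ replaced by constant multiples of $\sqrt{d\min\{d,\ln K\}}$.

## 3 Proof of Theorem 2

Define the $\mathcal F_t$-measurable variables
$$S_t:=\|\hat\theta_t-\theta\|_{\Lambda_t}^2,\qquad W_t:=e^{(S_t-4d)/4},\qquad Y_t:=\sqrt{W_t},\qquad\bar\gamma_t:=\mathbb E[\gamma_t\mid\mathcal F_t].$$
Since $S_1\le d$, we have $W_1\le1$.

### 3.1 A self-correcting confidence region for $\hat\theta_t$

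**Lemma 5.** *For all $t$, $\ \mathbb E[W_{t+1}\mid\mathcal F_t,x_t]\le W_t^{1-\gamma_t}$. Consequently, for $0<p\le1$,*
$$\mathbb E[W_{t+1}^p\mid\mathcal F_t]\le W_t^p-\bar\gamma_t(W_t^p-1).\tag{1}$$

*Proof.* Drop the index $t$ from $x,\xi,q,\gamma$. Put $e_t=\hat\theta_t-\theta$ and $z=x^\top e_t$. Step 4 gives $e_{t+1}=e_t+(\xi-z)\tilde\Lambda_t^{-1}x$. The Sherman–Morrison formula gives $x^\top\tilde\Lambda_t^{-1}x=q$. Hence
$$\begin{aligned}\tilde S:=\|e_{t+1}\|^2_{\tilde\Lambda_t}&=S_t+z^2+2z(\xi-z)+q(\xi-z)^2\\&=S_t+q\xi^2+(1-q)(2z\xi-z^2).\end{aligned}$$
Apply Lemma 9 of Appendix A with $a=q/4$ and $\lambda=(1-q)z/2$. Since $0\le q<1$,
$$\mathbb E\big[e^{(\tilde S-S_t)/4}\mid\mathcal F_t,x\big]\le\Big(1-\frac q2\Big)^{-1/2}\exp\Big(\frac{(1-q)^2z^2}{8(1-q/2)}-\frac{(1-q)z^2}4\Big)\le e^{q/2}.$$
Now $S_{t+1}=(1-\gamma)\tilde S$, and the choice of $\gamma$ gives $4d=(1-\gamma)(4d+2q)$. Therefore
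$$W_{t+1}=\big(W_t\,e^{(\tilde S-S_t)/4}\,e^{-q/2}\big)^{1-\gamma}.$$
Jensen's inequality proves the first claim. A second application gives
$$\mathbb E[W_{t+1}^p\mid\mathcal F_t,x]\le W_t^{p(1-\gamma)}\le(1-\gamma)W_t^p+\gamma .$$
Averaging over $x$ gives (1). ∎

### 3.2 Squared regret at a single time step

The next lemma bounds the squared regret by the quantities in the drift (1). It holds whether or not the confidence region contains $\theta$.

**Lemma 6.** *For all $t$, $\ \rho_t^2\lesssim d^2\,\bar\gamma_t\,(1+Y_t)$.*

*Proof.* Condition on $\mathcal F_t$. Let $\bar x$ maximize $x^\top\hat\theta_t+\sqrt{S_t}\,\|x\|_{\Lambda_t^{-1}}$ over $D_t$, and put $\bar\omega=\|\bar x\|_{\Lambda_t^{-1}}$. Neither depends on $\beta_t$. By Cauchy–Schwarz and the choice of $x_t$,
$$\max_{x\in D_t}x^\top\theta\le\bar x^\top\hat\theta_t+\sqrt{S_t}\,\bar\omega,\qquad \bar x^\top\hat\theta_t\le x_t^\top\hat\theta_t+\sqrt{\beta_t}\,\omega_t,\qquad x_t^\top\hat\theta_t\le x_t^\top\theta+\sqrt{S_t}\,\omega_t .$$
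Let $S=\max\{S_t,4d\}$. Adding the three inequalities, and using $\Delta_t\le2\le\sqrt S$ when a width exceeds 1, we get
$$\Delta_t\le\sqrt S\min\{1,\bar\omega\}+\big(\sqrt{\beta_t}+\sqrt S\big)\min\{1,\omega_t\}.\tag{2}$$

Adding the optimality inequalities of $x_t$ and $\bar x$ gives $(\sqrt{\beta_t}-\sqrt{S_t})(\omega_t-\bar\omega)\ge0$. So $\omega_t\ge\bar\omega$ whenever $\beta_t>S_t$. This event has probability $e^{-v}$, where $v=(S-4d)/16\ge0$.

Let $\bar q=\mathbb E[q_t\mid\mathcal F_t]$. Since $\min\{1,\omega_t^2\}\le2q_t$, we obtain $\min\{1,\bar\omega^2\}\le2e^v\bar q$. Also $\mathbb E\beta_t=4d+16\le5S$. Taking expectations in (2) and applying Cauchy–Schwarz yields
$$\rho_t^2\lesssim Se^v\bar q .$$
Finally, $S=4d+16v\le16de^v$, $\ e^{2v}=\max\{1,Y_t\}$, and $\bar q\le3d\bar\gamma_t$. ∎

### 3.3 The elliptical potential with forgetting, and the final bounds

**Lemma 7.** *On every sample path, $\sum_{t=1}^T\gamma_t\le L_T$.*

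*Proof.* Since $\ln(1+\omega_t^2)\ge q_t$,
$$\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t}=\ln(1+\omega_t^2)-d\ln\Big(1+\frac{q_t}{2d}\Big)\ge\frac{q_t}2\ge d\gamma_t .$$
We have $\det\Lambda_1=d^d$. Also $\operatorname{tr}\Lambda_{T+1}\le d^2+T$, so $\det\Lambda_{T+1}\le(d+T/d)^d$. Summing over $t$ proves the lemma. ∎

**Bounds in expectation.** By induction, (1) shows that each $W_t$ is integrable. Summing (1) and using Lemma 7 gives
$$\mathbb E\sum_{t=1}^T\bar\gamma_tW_t^p\le1+L_T\qquad(0<p\le1).\tag{3}$$
Lemmas 6 and 7, together with (3) for $p=1/2$, give $\mathbb E\sum_{t\le T}\rho_t^2\lesssim d^2(1+L_T)$. This proves the first claim of the theorem for $T\ge d^2$. For $T<d^2$, use $\sum_{t\le T}\rho_t^2\le4T\lesssim d^2L_T$.

Let $M_t=R_t-\sum_{s\le t}\rho_s$. Hardy's inequality (Appendix A) gives
$$\sum_{t=1}^T\Big(\frac{R_t}t\Big)^2\le8\sum_{t=1}^T\rho_t^2+2\sum_{t=1}^T\Big(\frac{M_t}t\Big)^2.\tag{4}$$
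The process $M_t$ is a martingale, and $0\le\Delta_s\le2$, so $\mathbb EM_t^2\le2\,\mathbb ER_t\le4t$. The last sum in (4) thus has expectation $\lesssim\ln(1+T)\le d^2L_T$. This proves the second claim.

**The almost sure bound.** By the first claim, $\mathbb EM_t^2\le2\,\mathbb ER_t\lesssim d\sqrt{tL_t}$. Hence $\sum_{t\ge1}(M_t/t)^2<\infty$ almost surely. By (4) and Lemma 6, it remains to bound $\sum_{t\le T}\bar\gamma_t(1+Y_t)$.

Fix $T$ with $L:=L_T\ge1$. Put $B=\sqrt L$ and $\psi_t=(Y_t-1)/(B+Y_t)$. All sums below run over $t\le T$. We use three tail bounds.

- Since $\mathbb E[e^{-\gamma_t}\mid\mathcal F_t]\le e^{-\bar\gamma_t/2}$, we have $\mathbb E\exp\sum(\bar\gamma_t/2-\gamma_t)\le1$. Lemma 7 then gives $\Pr[\sum\bar\gamma_t>4L]\le e^{-L}$.
- By (1), $\mathbb E[B+Y_{t+1}\mid\mathcal F_t]\le(B+Y_t)e^{-\bar\gamma_t\psi_t}$. Hence $\mathbb E\exp\sum\bar\gamma_t\psi_t\le(B+1)/B\le2$, and $\Pr[\sum\bar\gamma_t\psi_t>B]\le2e^{-B}$.
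- By (3) and Markov's inequality, $\Pr[\sum\bar\gamma_tW_t>BL]\le2/B$.

Since $BY_t/(B+Y_t)\ge Y_t-Y_t^2/B$, we have $Y_t\le1+B\psi_t+W_t/B$. Therefore
$$\Pr\Big[\sum_{t\le T}\bar\gamma_t(1+Y_t)>10L_T\Big]\lesssim L_T^{-1/2}.$$
Along $T=2^{2^j}$ these probabilities are summable, and the ratio of consecutive values of $L_T$ tends to 2. The Borel–Cantelli lemma and monotonicity of the sum give
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\bar\gamma_t(1+Y_t)\le20$$
almost surely. This proves Theorem 2. ∎

## 4 Proof of Theorem 3

### 4.1 The family of instances

Let $k=b\lfloor(d-1)/b\rfloor$, so that $d/4\le k\le d-1$. We work in $\mathbb R\times\mathbb R^k$ and pad with zeros. Split the $k$ coordinates into $k/b$ blocks of size $b$.

Time is divided into consecutive phases $j=1,2,\dots$. Phase $j$ makes $\nu_j$ passes through the blocks, one block per period, so it lasts $\nu_jk/b$ periods. The positive integers $\nu_j$ are chosen in Section 4.3 and satisfy
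$$\nu_j\ge9^jkb/400.\tag{5}$$

Let $U_t$ be the set of $u\in\mathbb R^k$ with entries in $\{-1,1\}$ on the block of period $t$ and zero elsewhere. For the version with infinite action sets, replace $\{-1,1\}$ by $[-1,1]$. The proof is the same in both cases.

Given digits $s_1,s_2,\ldots\in\{-1,1\}^k$, put
$$w=\sum_{i\ge1}3^{-i}s_i,\qquad w_{<j}=\sum_{i<j}3^{-i}s_i,\qquad g_j=\frac1{32\sqrt{\nu_j}} .$$
For $t$ in phase $j$, define
$$\theta=\frac1{\sqrt2}\Big(1,\frac w{\sqrt k}\Big),\qquad D_t=\Big\{\sqrt2\,3^jg_j\big(-\langle u,w_{<j}\rangle,\ \sqrt k\,u\big):u\in U_t\Big\}.$$
The entries of $w$ and $w_{<j}$ lie in $[-1/2,1/2]$, so $\|\theta\|_2\le1$. Each action has squared norm at most $2\cdot9^jg_j^2(b^2/4+kb)$, which is at most 1 by (5). Let $u_t$ index the action played in period $t$.

In phase $j$, the action indexed by $u$ has mean reward $g_j\langle u,y_j\rangle$, where
$$y_j=3^j(w-w_{<j})=s_j+\tfrac13s_{j+1}+\tfrac19s_{j+2}+\cdots .$$
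The entries of $y_j$ have the signs of $s_j$ and absolute values in $[1/2,3/2]$. Put $\bar u_j=\nu_j^{-1}\sum_{t\in\text{phase }j}u_t\in[-1,1]^k$. The regret of phase $j$ is then at least
$$\tfrac12g_j\nu_j\big(k-\langle\bar u_j,s_j\rangle\big).\tag{6}$$

### 4.2 Regret lower bound in a single phase

**Lemma 8.** *Fix a policy and $s_1,\dots,s_{j-1}$. There is a digit $s_j$ such that, for every choice of $s_{j+1},s_{j+2},\dots$, the expected regret of phase $j$ is $\gtrsim k\sqrt{\nu_j}$.*

*Proof.* The fixed digits determine all action sets through phase $j$. For $y\in\mathbb R^k$, let $P_y$ be the law of the history through phase $j$ when these action sets are used and $w=w_{<j}+3^{-j}y$. This law is well defined even if $\|\theta\|_2>1$.

In a period $t$ of phase $i\le j$, the mean reward is $c_t+\langle v_t,y\rangle$. Here $v_t=3^{i-j}g_iu_t$, and $c_t$ is a function of the history that does not involve $y$. On every history,
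$$\sum_t\|v_t\|_2^2\le\sum_{i\le j}9^{i-j}g_i^2\nu_ik\le\frac98\cdot\frac k{1024}.$$
The policy does not depend on $y$. So, with respect to a common measure, $P_y$ has density
$$\ell(y)=\exp\Big(-\tfrac12\sum_t(r_t-c_t-\langle v_t,y\rangle)^2\Big).$$

Let $Z\sim N(0,32I_k)$ have density $\varphi$, and let $Q=\int P_y\,\varphi(y)\,dy$. For every $y$ and every history, Jensen's inequality shows that the density of $Q$ is
$$\mathbb E_Z\Big[\ell(y+Z)\frac{\varphi(y+Z)}{\varphi(Z)}\Big]\ge\ell(y)\exp\Big(-16\sum_t\|v_t\|_2^2-\frac{\|y\|_2^2}{64}\Big).$$
If $\|y\|_\infty\le3/2$, the exponent is at least $-27k/512\ge-k/16$. Hence
$$P_y\le e^{k/16}Q\qquad\text{for all }y\in[-3/2,3/2]^k .$$

Let $A_s$ be the event $\langle\bar u_j,s\rangle>k/2$. By Hoeffding's inequality, each history lies in $A_s$ for at most a fraction $e^{-k/8}$ of the vectors $s\in\{-1,1\}^k$. So some $s_j$ has $Q(A_{s_j})\le e^{-k/8}$.

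For every continuation of the digits, $P_{y_j}(A_{s_j})\le e^{-k/16}$. By (6), the expected regret of the phase is at least $(1-e^{-1/16})\,k\sqrt{\nu_j}/128$. ∎

Choosing $s_1,s_2,\dots$ in turn by Lemma 8 yields one oblivious instance on which the bound holds in every phase.

### 4.3 Scheduling the phases

For $i\ge0$, let $T_i=162^id^2$ and $a_i=f(T_{i+1})^2/(dbT_{i+1})$. By monotonicity, the periods in $[T_{l+1},2T_{l+1})$ contribute at least $dba_l/4$ to $\sum(f(t)/t)^2$. These intervals are disjoint, so $\|f\|^2\le db$ gives
$$\sum_{l=0}^ia_l\le4\ln(1+2\cdot162^{i+1})<24(i+1).$$
Put $m_i=1+\lfloor a_i/24\rfloor$. Then $m_i\ge a_i/24$, $\ m_i\le i+1\le2^i$, and $\sum_{l\le i}m_l\le2i+1$.

Group the phases into consecutive batches $i=0,1,\dots$. Batch $i$ has $m_i$ phases, each with $\nu_j=\lfloor bT_i/(2km_i)\rfloor$. The number inside the floor is at least 1, so
$$\nu_j\ge\frac{bT_i}{4km_i}\ge\frac{81^ikb}4 .$$
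Every phase of batch $i$ has $j\le2i+1$, so (5) holds.

Batch $i$ lasts at most $T_i/2$ periods, so batches $0,\dots,i$ end by time $T_i$. For $T_i\le T\le T_{i+1}$, Lemma 8 now gives
$$\mathbb E[R_T]\gtrsim m_ik\sqrt{\frac{bT_i}{km_i}}=\sqrt{m_ikbT_i}\gtrsim\sqrt{a_i\,db\,T_{i+1}}=f(T_{i+1})\ge f(T).$$
This proves Theorem 3. ∎

## 5 Conclusions

We have characterized, up to universal constants, the regret curves that one linear contextual bandit instance can force. By time $T$ an instance has a budget of order $d^2\log T$ for the sum of squared regrets. Spending it steadily gives regret $d\sqrt T$ at all horizons. Reaching $d\sqrt{T\log T}$ at a horizon takes a constant fraction of the entire budget available by then.

We have not determined the sharp constants. For $K$ arms, our characterization does not cover horizons below $d^3$, or the adaptive action sets studied by Jin (2026).

## A Probability tools

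Hardy's inequality states that $\sum_{t\le T}\big(t^{-1}\sum_{s\le t}a_s\big)^2\le4\sum_{t\le T}a_t^2$ for all real $a_1,\dots,a_T$. We also use two standard facts.

**Lemma 9.** *If $\xi$ is centered and 1-sub-Gaussian, $0\le a<1/2$ and $\lambda\in\mathbb R$, then*
$$\mathbb E\,e^{a\xi^2+\lambda\xi}\le(1-2a)^{-1/2}\exp\Big(\frac{\lambda^2}{2(1-2a)}\Big).$$

*Proof.* Let $Z$ be an independent standard Gaussian. The left side equals $\mathbb E\,e^{(\sqrt{2a}Z+\lambda)\xi}$. This is at most $\mathbb E\,e^{(\sqrt{2a}Z+\lambda)^2/2}$, which equals the right side. ∎

The next proof is a leave-one-out argument as in Cohen et al. (2015).

**Lemma 10.** *Let $x_1,\dots,x_n$ lie in the unit ball, and let $\delta_1,\dots,\delta_n$ be independent Bernoulli$(p)$ variables. Put $V=I+\sum x_\tau x_\tau^\top$ and $\hat V=I+\sum\delta_\tau x_\tau x_\tau^\top$. Then*
$$\ln\det V-\mathbb E\ln\det\hat V\le d\ln(2/p).$$

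*Proof.* Let $z_\tau=x_\tau^\top(\hat V-\delta_\tau x_\tau x_\tau^\top)^{-1}x_\tau$. It lies in $[0,1]$ and is independent of $\delta_\tau$. Also $x_\tau^\top\hat V^{-1}x_\tau=z_\tau/(1+\delta_\tau z_\tau)$. Hence
$$\mathbb E[x_\tau^\top\hat V^{-1}x_\tau]\le\mathbb Ez_\tau\le\frac2p\,\mathbb E[\delta_\tau x_\tau^\top\hat V^{-1}x_\tau].$$
Summing over $\tau$ and adding $\mathbb E\operatorname{tr}\hat V^{-1}$ gives $\mathbb E\operatorname{tr}(V\hat V^{-1})\le2d/p$. The AM–GM and Jensen inequalities finish the proof. ∎

## B Proof of Theorem 4

We use the layers of Auer (2002) and Chu et al. (2011), with varying confidence levels in the spirit of Li et al. (2019, 2021). The additional ingredient is a *reservoir* of unread rewards. It passes information from one epoch to the next and preserves independence.

### B.1 The algorithm

Let $\kappa=\ln(2K)$. Epoch $i\ge0$ consists of the $n=2^i$ periods in $[2^i,2^{i+1})$. In this epoch put $\epsilon_h=2^h\sqrt{d\kappa/n}$ for $h\ge0$, and let $H$ be the least positive integer with $\epsilon_H\ge1$.

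Layer $h\in\{1,\dots,H\}$ holds a set of periods $\mathcal X_h$ and a counter $N_h$. At all times it uses
$$\Lambda_h=I+\sum_{\tau\in\mathcal X_h}x_\tau x_\tau^\top,\qquad\hat\theta_h=\Lambda_h^{-1}\sum_{\tau\in\mathcal X_h}r_\tau x_\tau,\qquad\alpha_h=\sqrt{8\ln\frac{2Kn}{N_h+1}} .$$

> **Algorithm 2: SupLinUCB with a reservoir**
>
> The reservoir is initially empty.
>
> At the start of each epoch, discard the old layers and set every $N_h=0$. Independently, each period in the reservoir moves to $\mathcal X_h$ with probability $2^{-h-1}$, for $1\le h\le H$, and otherwise stays.
>
> In period $t$, set $\mathcal N=D_t$. For $h=H,H-1,\dots,1$:
>
> 1. If some $x\in\mathcal N$ has $\alpha_h\|x\|_{\Lambda_h^{-1}}>\epsilon_h$, *explore*: play $x$ and increase $N_h$ by one. Put $t$ in $\mathcal X_h$ or in the reservoir according to a fair coin, and end the period.
> 2. Otherwise, remove from $\mathcal N$ every $x$ with $x^\top\hat\theta_h<\max_{y\in\mathcal N}y^\top\hat\theta_h-2\epsilon_h$.
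>
> If no layer explores, play a remaining action and discard its reward.

### B.2 Regret in a single epoch

Let $\mathcal R_i$ be the expected regret of epoch $i$, and let $\bar N_h$ be the expected final value of $N_h$ in that epoch.

**Lemma 11.** $\ \mathcal R_i\lesssim n\epsilon_0+\sum_{h=1}^H\epsilon_h\bar N_h$.

*Proof.* Generate all random choices of the algorithm in advance and condition on them. Order the pairs (epoch, layer) by increasing epoch and then by decreasing $h$. Each reward is read by at most one pair.

The action sets are oblivious, and the test in step 1 reads no rewards. So the rewards read by the pairs before $(i,h)$ determine the following throughout epoch $i$:

- the periods that reach layer $h$, and their candidate sets;
- the outcomes of the tests at layer $h$, and the counter $N_h$;
- the set $\mathcal X_h$, and the actions played in its periods.

Expose the noise pair by pair in this order. Each step selects unexposed indices as a function of exposed values. Thus, conditionally on the earlier pairs, the noise variables in $\mathcal X_h$ are independent with their original laws.

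If period $t$ executes step 2 at layer $h$, let
$$O_{h,t}=\max_{x\in\mathcal N}\big(|x^\top(\hat\theta_h-\theta)|-\epsilon_h\big)_+ ,$$
with $\mathcal N$ taken before the removal. Otherwise let $O_{h,t}=0$.

In step 2, every candidate has $\|x\|_{\Lambda_h^{-1}}\le\epsilon_h/\alpha_h$, and $\alpha_h\ge2$. Its estimation error is the sum of the bias $-x^\top\Lambda_h^{-1}\theta$, of size at most $\epsilon_h/2$, and a conditionally sub-Gaussian term with variance proxy $\epsilon_h^2/\alpha_h^2$. So the conditional expectation of $O_{h,t}$ is at most
$$2K\int_{\epsilon_h/2}^\infty e^{-\alpha_h^2u^2/(2\epsilon_h^2)}\,du\le K\epsilon_he^{-\alpha_h^2/8}\le\frac{\epsilon_h(N_h+1)}n .$$
Summing over the epoch gives $\mathbb E\sum_tO_{h,t}\le\epsilon_h(\bar N_h+1)$.

Step 2 lowers the best true mean in $\mathcal N$ by at most $2O_{h,t}$. Every survivor is within $4\epsilon_h+2O_{h,t}$ of the best true mean before the step. Hence a period that explores at layer $h<H$ has regret at most $8\epsilon_h+2\sum_{h'}O_{h',t}$. The same bound holds for $h=H$, since $\epsilon_H\ge1$. It holds with $h=0$ when no layer explores.

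Sum over the epoch and use $\sum_{h=1}^H\epsilon_h\le4\max\{1,\epsilon_0\}\le4n\epsilon_0$. ∎

### B.3 Sharing the elliptical potential between epochs

Let $G=I+\sum x_\tau x_\tau^\top$, summed over the current reservoir. Write $G_i^-$ and $G_i^0$ for its values just before and just after the redistribution that starts epoch $i$. Put
$$\Gamma_i=\mathbb E[\ln\det G_{i+1}^--\ln\det G_i^0].$$
Let $P_h$ be the expected increase of $\ln\det\Lambda_h$ during epoch $i$, after the redistribution.

**Lemma 12.** *We have $P_h\le2\Gamma_i+d(h+2)\ln2$, and $\sum_{i=0}^m\Gamma_i\lesssim d(m+1)$ for all $m$.*

*Proof.* Let $\bar G$ be $G_i^-$ plus the sum of $x_tx_t^\top$ over all exploring periods so far in epoch $i$. Then $\bar G\succeq G$ and $\bar G\succeq\Lambda_h$.

An exploring period increases $\ln\det\bar G$ by at most $\ln(1+\|x_t\|_{G^{-1}}^2)$. With probability $1/2$ it increases $\ln\det G$ by exactly that amount. So the expected increase of $\ln\det\bar G$ over the epoch is at most $2\Gamma_i$.

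By Lemma 10, the initial value of $\ln\det\bar G-\ln\det\Lambda_h$ has expectation at most $d\ln2^{h+2}$. Its final value is nonnegative. This proves the first claim.

Each period stays in the reservoir with probability at least $1/2$. Lemma 10 therefore gives
$$\Gamma_i\le\mathbb E\ln\det G_{i+1}^--\mathbb E\ln\det G_i^-+d\ln4 .$$
Sum over $i$, using $G_0^-=I$ and $G_{m+1}^-\preceq2^{m+1}I$. ∎

*Proof of Theorem 4.* At the $l$-th exploration of layer $h$ in epoch $i$, we have $\alpha_h^2=8\ln(2Kn/l)\le24\kappa(n/l)^{1/3}$. So
$$1\ge\|x_t\|_{\Lambda_h^{-1}}^2\ge\frac{\epsilon_h^2}{24\kappa}\Big(\frac ln\Big)^{1/3}.$$
That period joins $\mathcal X_h$ with probability $1/2$. Summing over $l$ and applying Jensen's inequality gives $P_h\gtrsim4^hd\,(\bar N_h/n)^{4/3}$. With $p=\Gamma_i/d$, Lemma 12 yields
$$\bar N_h/n\lesssim\min\big\{1,\ (p+h)^{3/4}2^{-3h/2}\big\}.$$
Insert this in Lemma 11 and split the sum at $4^h=p$. We obtain $\mathcal R_i\lesssim n\epsilon_0(1+\sqrt p)$, that is,
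$$\mathcal R_i^2/2^i\lesssim\kappa(d+\Gamma_i).$$

Put $a_s=\mathcal R_i/2^i$ for $s$ in epoch $i$. Then $\mathbb E[R_t]\le\sum_{s\le2t}a_s$. Hardy's inequality and Lemma 12 give
$$\sum_{t\le T}\Big(\frac{\mathbb E[R_t]}t\Big)^2\le16\sum_{s\le2T}a_s^2\lesssim\kappa\sum_{i\le\log_2(2T)}(d+\Gamma_i)\lesssim d\ln K\,\ln(2T).\qquad∎$$
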